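# A Complete Axiomatization for Global and Local Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we axiomatize the global and local announcement logic (GLAL) of Belardinelli, van Ditmarsch and van der Hoek, a problem they left open. Updates in GLAL depend on the actual world, so reduction axioms are unavailable. Logics of this kind are usually axiomatized only after nominals have been added. We show that GLAL needs no such addition: it can already say that an atom names the actual world, up to worlds that no agent distinguishes from it. Three axiom schemas and one rule for these names, together with standard principles and an infinitary rule for common knowledge, are sound and complete for any finite set of agents. A finitary variant is complete for the fragment with individual knowledge, local announcements and public announcements. This fragment is maximal: adding any other operator of GLAL makes validity $\Pi^1_1$-complete. In particular, for three or more agents GLAL has no recursive axiomatization even without common knowledge. Finally, for two or more agents, no finite set of schemas axiomatizes individual knowledge and local announcements over the standard modal rules.

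## 1 Introduction

In this paper we give a complete proof system for the logic of global and local announcements (GLAL), introduced by Belardinelli, van Ditmarsch and van der Hoek [5]. GLAL extends public announcement logic (PAL) with two operators. The local announcement $[\psi]^-_A$ refines the actual equivalence class of each agent in coalition $A$. The global announcement $[\psi]^+_A$ refines their classes in all worlds that $A$ can reach. Both are *pointed* model transformers, as the result depends on where the announcement is made. The authors of [5] proved that GLAL cannot be reduced to epistemic logic and left its axiomatization open.

The obstacle is the following. To describe what an agent knows at some distant world after an announcement, one has to say whether that world lies in the class where the announcement was made. No epistemic formula says this. The usual remedy is to add nominals, but then one axiomatizes a different logic.

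We observe that locality itself provides the missing names. Suppose that agent $a$ nowhere knows $i$, and that once she is told *here* whether $i$, she knows *everywhere* whether $i$. Then the actual class is the only one in which she considered $i$ possible. Both suppositions are expressible in GLAL. This leads to our main result, which we complement with two lower bounds.

1. GLAL has a sound and complete axiomatization in its own language, with finitely many schemas, a naming rule, and an infinitary rule for common knowledge. The fragment with individual knowledge, local announcements and public announcements has a finitary one (Theorem 4).
2. Adding any further operator of GLAL to that fragment makes validity $\Pi^1_1$-complete, so no effective finitary system is complete (Theorem 7).
3. For two or more agents, the logic of individual knowledge and local announcements has no axiomatization by finitely many schemas and the standard rules (Theorem 9).

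**Related Work.** PAL was axiomatized in [15], and with common knowledge in [4]. Logics whose updates depend on a world or a link have mostly been studied through hybrid logic [1]. Complete systems with nominals exist for memory logics [2], stepwise removal [7] and sabotage [6]. The closest relative of GLAL is Li's logic of definable link deletion [14]. Li proves it undecidable, enumerates its validities by a first-order translation, and discusses its axiomatization by way of hybrid logic. We know of no earlier axiomatization of GLAL.

Several of our tools are borrowed. Rules with a fresh atom go back to Gabbay [9], and Venema [16] uses them with names defined by the difference operator. Our naming rule has the shape of the covering rule of Gargov and Goranko [10]. Necessity forms are due to Goldblatt [11] and were applied to announcements in [3]. Wang and Cao [17] prove PAL complete by comparing an updated canonical model with a syntactic successor, and we make a similar comparison. What is new is the definition of names by announcements, and the fact that three schemas about such names suffice.

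**Schema of the paper.** Section 2 recalls GLAL, and Section 3 defines names. Section 4 presents the axiomatizations, which we compare with related accounts in Section 5. Section 6 contains the lower bounds, and Section 7 concludes. Full proofs are in the appendix.

## 2 Global and Local Announcements

**Syntax.** We fix a countably infinite set $AP$ of atoms and a finite non-empty set $Ag$ of agents. Coalitions $A\subseteq Ag$ are non-empty, as the empty coalition only yields trivial operators.

**Definition 1 (GLAL).** The language $\mathcal L_{glal}$ is given by
$$\phi ::= \bot \mid p \mid \neg\phi \mid \phi\land\phi \mid C_A\phi \mid [\phi]^-_A\phi \mid [\phi]^+_A\phi .$$

We write $K_a$ for $C_{\{a\}}$, $M_a$ for $\neg K_a\neg$, $E_A\phi$ for $\bigwedge_{a\in A}K_a\phi$, and $Kw_a\phi$ for $K_a\phi\lor K_a\neg\phi$. The subscript $Ag$ is omitted from $C$ and $E$. The letters $\alpha,\beta$ always denote propositional formulas.

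A *type* $o$ consists of a sign and a coalition. We write $[\psi]^o$ for its operator and $\langle\psi\rangle^o$ for the dual. The type $(+,Ag)$ is *public*. For a single agent the two signs have the same meaning, so we write $[\psi]_a$ and count this announcement as local.

We consider two fragments. The language $\mathcal L_{loc}$ has the operators $K_a$ and all local announcements, and $\mathcal L_0$ has public announcements as well:
$$\mathcal L_{loc}\ \subseteq\ \mathcal L_0\ \subseteq\ \mathcal L_{glal}.$$

**Semantics.** A *model* $\mathcal M=\langle W,\{R_a\}_{a\in Ag},V\rangle$ has an equivalence relation $R_a$ for each agent. We write $R^C_A$ for the transitive closure of $\bigcup_{a\in A}R_a$, and call the worlds in $R^C_{Ag}(w)$ *reachable* from $w$.

**Definition 2 (Satisfaction).** Let $o$ be a type with coalition $A$. For $a\in A$, the *scope* $Sc^o_a(w)$ is $R_a(w)$ if $o$ is local, and $R^C_A(w)$ if $o$ is global. The *refinement* $\mathcal M^o_{(w,\psi)}$ removes from $R_a$, for each $a\in A$, the pairs $(v,u)$ such that $v\in Sc^o_a(w)$ and $\psi$ holds at exactly one of $v,u$. The propositional clauses are standard, and

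- $(\mathcal M,w)\models C_A\phi$ iff $(\mathcal M,v)\models\phi$ for all $v\in R^C_A(w)$;
- $(\mathcal M,w)\models[\psi]^o\phi$ iff $(\mathcal M,w)\models\psi$ implies $(\mathcal M^o_{(w,\psi)},w)\models\phi$.

This is the semantics of [5]. We write $\Gamma\models\phi$ if every pointed model of $\Gamma$ satisfies $\phi$. We also need a variant of the $\pm$-bisimulations of [5].

**Definition 3 ($P$-Bisimulation).** For $P\subseteq AP$, a *$P$-bisimulation* between $\mathcal M$ and $\mathcal M'$ is a relation $Z\subseteq W\times W'$ that satisfies:

- **Atoms.** Related worlds agree on $P$.
- **Closure.** The domain of $Z$ is closed under every $R_a$, and its image is closed under every $R'_a$.
- **Reach.** If $Z(v,v')$ and $Z(u,u')$, then $R_a(v,u)$ iff $R'_a(v',u')$, for every $a$.

**Lemma 1.** *Worlds related by a $P$-bisimulation satisfy the same formulas with atoms in $P$.*

Two worlds are *twins* if they are related by every $R_a$. The relation of being twins that agree on $P$ is a $P$-bisimulation of a model with itself. Hence such twins are never separated by announcing a formula over $P$.

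## 3 Names

Hereafter $\Box$ stands for $C$ or for $E^n$ with $n\ge1$. The *range* of $\Box$ at $w$ is the set of worlds reachable from $w$, in at most $n$ steps in the second case.

**Definition 4 (Name).** For an atom $i$, let
$$\mathsf{nm}_\Box(i)\ :=\ i\ \land\ \bigwedge_{a\in Ag}\Big(\Box\neg K_a i\ \land\ K_a\big([i]_a\Box Kw_a i\land[\neg i]_a\Box Kw_a i\big)\Big).$$

Both $[i]_a$ and $[\neg i]_a$ appear because splitting a class may disconnect the model.

**Lemma 2.**
1. *Let $\mathsf{nm}_\Box(i)$ hold at $w$, and let $v$ be in the range of $\Box$ at $w$. For every agent $a$, formula $M_a i$ holds at $v$ iff $v\in R_a(w)$. In particular, if $i$ holds at $v$, then $v$ is a twin of $w$.*
2. *If $i$ holds exactly at $w$, and $w$ has a twin other than itself, then $\mathsf{nm}_\Box(i)$ holds at $w$.*

**Example 1.** We adapt the communication scenario of [5], with receiver $r$ and eavesdropper $e$. Model $\mathcal N$ has two worlds that neither agent distinguishes, and $i$ holds in just one of them. That world satisfies $\mathsf{nm}_C(i)$.

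Now take two copies of $\mathcal N$, which $r$ tells apart, while $e$ confuses all four worlds. The new model is modally bisimilar to $\mathcal N$, but $\mathsf{nm}_C(i)$ fails in it. Indeed, after $r$ is told $i$ in one copy, she remains ignorant in the other.

A name for the actual world lets us say in advance what each agent will know, at any world, after an announcement.

**Definition 5 (Anticipation).** Let $o$ be a type with coalition $A$. For $a\notin A$ put $K_a^{i,o,\psi}\beta:=K_a\beta$. For $a\in A$ put
$$K_a^{i,o,\psi}\beta\ :=\ K_a\beta\ \lor\ \big(\mathsf{in}\land\psi\land K_a(\psi\to\beta)\big)\ \lor\ \big(\mathsf{in}\land\neg\psi\land K_a(\neg\psi\to\beta)\big).$$
Here $\mathsf{in}$ is $M_a i$ if $o$ is local. Otherwise it is $\top$ if $o$ is public, and $\neg C_A\neg i$ if not.

**Lemma 3.** *Let $i$ hold at $w$ and let $v$ be reachable from $w$. Assume that either*

*(a) every $i$-world reachable from $w$ is a twin of $w$; or*

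*(b) $o$ is local or public, $\mathsf{nm}_\Box(i)$ holds at $w$, and $v$ is in the range of $\Box$ at $w$.*

*Then $(\mathcal M,v)\models K_a^{i,o,\psi}\beta$ iff $(\mathcal M^o_{(w,\psi)},v)\models K_a\beta$.*

## 4 Axiomatization

*Necessity forms* are given by $\eta::=\sharp\mid\phi\to\eta\mid K_a\eta\mid[\phi]^o\eta$. We write $\eta(\chi)$ for the result of replacing $\sharp$ by $\chi$.

**Definition 6 (Systems).** The basic axioms are the propositional tautologies, the S5 axioms **K**, **T**, **4**, **5** for each $K_a$, and

$$\begin{array}{ll}
\textbf{Mix} & C_A\phi\to\phi\land E_AC_A\phi\\
\textbf{At} & [\psi]^op\leftrightarrow(\psi\to p)\\
\textbf{Neg} & [\psi]^o\neg\phi\leftrightarrow(\psi\to\neg[\psi]^o\phi)\\
\textbf{Dist} & [\psi]^o(\phi\to\chi)\to([\psi]^o\phi\to[\psi]^o\chi)
\end{array}$$

The axioms for names are

$$\begin{array}{ll}
\textbf{Id} & \mathsf{nm}_\Box(i)\land K_a\phi\ \to\ \Box(i\to\phi)\\
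\textbf{Know} & \mathsf{nm}_\Box(i)\land\Box(\alpha\to K_a^{i,o,\psi}\beta)\ \to\ [\psi]^o\Box(\alpha\to K_a\beta)\\
\textbf{Ign} & \mathsf{nm}_\Box(i)\land\Box(\alpha\to\neg K_a^{i,o,\psi}\beta)\ \to\ [\psi]^o\Box(\alpha\to\neg K_a\beta)
\end{array}$$

The rules are modus ponens, necessitation for $K_a$ and $[\psi]^o$, and

- **Name.** From $\eta(\neg\mathsf{nm}_\Box(i))$ infer $\eta(\bot)$, if $i$ does not occur in $\eta$.
- **Omega.** From $\eta(E_A^n\phi)$ for all $n\ge0$, infer $\eta(C_A\phi)$.

System $\mathbf G$ has language $\mathcal L_{glal}$, and in it $\Box$ is $C$. System $\mathbf G_0$ has language $\mathcal L_0$ and omits **Omega**, and in it $\Box$ ranges over all $E^n$ with $n\geq 1$.

In either system, $\Gamma\vdash\phi$ means that $\phi$ follows from $\Gamma$ and the theorems by the rules other than necessitation, where **Name** is applied only to atoms that do not occur in $\Gamma$.

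**Example 2.** We derive $[\beta]^-_AK_a\beta$ for $a\in A$, a validity noted in [5]. Let $o=(-,A)$ and let $i$ be fresh. Since $i\to M_ai$ and $K_a(\beta\to\beta)$ are theorems, so is $\Box(i\land\beta\to K_a^{i,o,\beta}\beta)$. By **Know** we obtain
$$\mathsf{nm}_\Box(i)\to[\beta]^o\Box(i\land\beta\to K_a\beta).$$
The basic axioms give $i\to[\beta]^o(i\land\beta)$, and therefore $\mathsf{nm}_\Box(i)\to[\beta]^oK_a\beta$. Now apply **Name** with the form $\neg[\beta]^oK_a\beta\to\sharp$.

The following is our main result.

**Theorem 4.** *The theorems of $\mathbf G$ are exactly the validities of $\mathcal L_{glal}$, and the theorems of $\mathbf G_0$ are exactly the validities of $\mathcal L_0$. More generally, in either system, if infinitely many atoms do not occur in $\Gamma$, then*
$$\Gamma\vdash\phi\quad\text{iff}\quad\Gamma\models\phi .$$
*The same holds for $\mathbf G_0$ restricted to $\mathcal L_{loc}$.*

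**Sketch of Proof.** Rule **Name** is sound because any world can be given a twin at which alone a fresh atom is true. For completeness we build a tree of maximal consistent sets in which every node has a name. Its announcement edges divide the tree into layers, each of which is a model. Axioms **Know** and **Ign** ensure that the refinement of one layer is $P$-bisimilar to the next, for the relevant finite set $P$. ∎

The condition on $\Gamma$ can always be met by renaming atoms. The model built in the proof is countable, and derivations in $\mathbf G_0$ are finite. Hence we obtain the following.

**Corollary 5.** *Every satisfiable set of GLAL formulas has a countable model. The logic $\mathcal L_0$ is compact, and its validities are recursively enumerable.*

## 5 Discussion and Comparison

**Public announcements.** In PAL, the reduction axiom for $[\psi]K_a\phi$ moves the announcement to a neighbouring world. In GLAL such a move may change the update. Axioms **Know** and **Ign** leave the announcement where it is and describe its effect from a distance. They only mention propositional knowledge after the update. This is enough because, once worlds have names, a link to a world is expressed by $M_a\beta$ for a propositional $\beta$.

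**Iterated announcements.** None of our axioms composes two announcements. In fact the composition law
$$[\phi]^o[\phi']^o\chi\leftrightarrow[\phi\land[\phi]^o\phi']^o\chi,$$
stated in [5, Proposition 5], is not valid. Take three worlds that neither $a$ nor $b$ distinguishes, satisfying $p\land q$, $p\land\neg q$ and $\neg p$. At the first world $[p]_a[q]_aK_bKw_ap$ is true, while $[p\land[p]_aq]_aK_bKw_ap$ is false.

**Nominals.** A nominal is true at one world in every model. Our $i$ is an ordinary atom, and $\mathsf{nm}_\Box(i)$ is a contingent formula that later announcements can falsify. For this reason **Name** supplies new names inside the scope of announcements.

**Simultaneous announcements.** As future work, [5] proposes operators $[\psi_1]^{o_1}\circ[\psi_2]^{o_2}$ for announcements made at the same time. We interpret $[\psi_1]^{o_1}\circ\dots\circ[\psi_k]^{o_k}$ as the update with precondition $\bigwedge_j\psi_j$ that removes every pair removed by some component. Its anticipation formula for agent $a$ is the disjunction of all formulas
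$$\bigwedge_{j\in J}(\mathsf{in}_j\land\psi'_j)\ \land\ K_a\Big(\bigwedge_{j\in J}\psi'_j\to\beta\Big).$$
Here $J$ is any set of components whose coalitions contain $a$, each $\psi'_j$ is $\psi_j$ or $\neg\psi_j$, and $\mathsf{in}_j$ is the formula $\mathsf{in}$ for $o_j$.

**Corollary 6.** *With these preconditions and anticipation formulas, $\mathbf G$ is sound and complete for GLAL with simultaneous announcements.*

## 6 Finitary and Standard Axiomatizations

One might hope to replace **Omega** by an induction rule, as in PAL [4], or to avoid it by leaving out common knowledge. Neither is possible in general. The fragment $\mathcal L_0$ cannot be extended by any operator of GLAL while keeping a recursive axiomatization.

**Theorem 7.** *Let $O$ be $C_A$ with $|A|\ge2$, or $[\cdot]^+_A$ with $2\le|A|<|Ag|$. Validity for $\mathcal L_0$ extended with $O$ is $\Pi^1_1$-complete.*

**Sketch of Proof.** Announcements to a single agent simulate first-order variables, and $O$ forces a successor relation to be connected. In the second case, an agent outside $A$ observes how far an announcement to $A$ has spread. ∎

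With one agent, $\mathcal L_0$ is the whole language. With two agents, it is the whole language without common knowledge. So Theorems 4 and 7 give the following.

**Corollary 8.** *The validities of GLAL are recursively enumerable iff $|Ag|=1$. The validities of GLAL without common knowledge are recursively enumerable iff $|Ag|\le2$.*

In particular, the decidability claim in [5, Theorem 11] fails for two or more agents. Its proof sketch considers only finitely many copies of each state.

We turn to rule **Name**. A *schema* is a formula that may contain variables for formulas, and it is *valid* if all its instances are. Its *depth* is the nesting depth of its operators, where $[\psi]^o\phi$ has depth one more than the larger of the depths of $\psi$ and $\phi$. The *standard rules* are modus ponens, necessitation and replacement of equivalents.

**Theorem 9.** *Let $|Ag|\ge2$.*
1. *No set of valid $\mathcal L_{loc}$-schemas of bounded depth axiomatizes $\mathcal L_{loc}$ over the standard rules.*
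2. *Neither $\mathbf G$ nor $\mathbf G_0$ is complete without* **Name**.

The first part covers every finite set of schemas, also with side conditions such as "$p$ is an atom" or "$\beta$ is propositional".

## 7 Conclusions

We axiomatized GLAL in its own language, using local announcements to name the world at which they are made. The resulting boundary does not follow the distinction between local and global announcements. Over individual knowledge, local and public announcements together have a finitary system. Adding global announcements to a coalition that is neither a singleton nor the set of all agents leads to the same $\Pi^1_1$-completeness as adding common knowledge.

Theorem 9 leaves one question open. Its first part concerns $\mathcal L_{loc}$, where a schema inspects only a bounded part of the model. We do not know whether **Name** can be replaced by finitely many further schemas when public announcements or common knowledge are present.

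## Appendix with Proofs

### Proof (Lemma 1)

Let $Z(w,w')$ and $Z(v,v')$. We first note that $v\in R^C_A(w)$ iff $v'\in R'^C_A(w')$. By **Closure**, every world on an $A$-path from $w$ to $v$ has a $Z$-partner. By **Reach**, these partners form an $A$-path from $w'$ to $v'$. The converse is symmetric.

We now argue by induction on formulas, for all $P$-bisimulations at once. The propositional cases are clear, and the case of $C_A$ follows from the observation and **Closure**.

Consider $[\psi]^o\phi$. Related worlds agree on $\psi$ by induction, and on membership in the scopes by the observation. So corresponding pairs are removed in both models or in neither, and $Z$ satisfies **Reach** between the two refinements. Conditions **Atoms** and **Closure** persist when relations shrink. The induction hypothesis for $\phi$ concludes the case. ∎

### Proof (Lemma 2)

(1) If $v\in R_a(w)$, then $M_ai$ holds at $v$ because $i$ holds at $w$.

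Conversely, let $M_ai$ hold at $v$. By $\Box\neg K_ai$, formula $Kw_ai$ fails at $v$. Take a path from $w$ that witnesses that $v$ is in range, and let $u$ be its last world in $R_a(w)$. Let $\mathcal M'$ be the result of splitting $R_a(w)$ by $i$. One of $[i]_a$ and $[\neg i]_a$ is executable at $u$ and produces $\mathcal M'$, so $(\mathcal M',u)\models\Box Kw_ai$.

The rest of the path has no step between two worlds of $R_a(w)$, so it is a path in $\mathcal M'$. Hence $(\mathcal M',v)\models Kw_ai$. Thus the $a$-class of $v$ has changed, which means that $v\in R_a(w)$.

(2) Because of the twin, $K_ai$ holds nowhere. After $R_a(w)$ is split by $i$, the atom $i$ is constant on every $a$-class. ∎

### Proof (Lemma 3)

For $a\notin A$ the relation $R_a$ does not change, so let $a\in A$. Under either assumption, $\mathsf{in}$ holds at $v$ iff $v\in Sc^o_a(w)$. For public $o$ this is because $v$ is reachable. For other types it is immediate from (a), and under (b) it is Lemma 2.

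If $v$ is outside the scope, both sides say that $K_a\beta$ holds at $v$ in $\mathcal M$. If $v$ is inside, its new class consists of the worlds in $R_a(v)$ that agree with $v$ on $\psi$. The last two disjuncts of $K_a^{i,o,\psi}\beta$ together say that $\beta$ holds throughout this class, and the first disjunct implies the same. ∎

### Proof (Theorem 4)

**Soundness.** The basic axioms, modus ponens and necessitation are clear, and **Id** follows from Lemma 2. A refinement does not enlarge the range of $\Box$ or change the value of $\alpha$. So **Know** and **Ign** follow from Lemma 3. For $\mathbf G$, assumption (a) holds by Lemma 2. For $\mathbf G_0$, assumption (b) holds.

A *run* of $\eta$ is a sequence of pointed models obtained by reading $\eta$ from the outside. An antecedent must be true, $K_a$ takes an $R_a$-step, and an announcement must be executable and is executed. Then $\eta(\chi)$ holds iff $\chi$ holds at the end of every run. This shows that **Omega** is sound.

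For **Name**, let $i$ occur neither in $\Gamma$ nor in $\eta$. Suppose that $(\mathcal M_0,w_0)$ satisfies $\Gamma$ and refutes $\eta(\bot)$. Then $\eta$ has a run $(\mathcal M_0,w_0),\dots,(\mathcal M_k,w_k)$. Put $v=w_k$.

Obtain $\mathcal N_j$ from $\mathcal M_j$ by adding a twin $v'$ of $v$ with the same atoms, and then making $i$ true exactly at $v'$. Let $w'_j$ be $v'$ if $w_j=v$, and $w_j$ otherwise. The identity together with $(v,v')$ is an $(AP\setminus\{i\})$-bisimulation between $\mathcal M_j$ and $\mathcal N_j$. By Lemma 1, the formulas in $\Gamma$ and $\eta$ keep their values, and $v'$ agrees with $v$ on them.

Hence $(\mathcal N_0,w'_0)$ satisfies $\Gamma$, and the pairs $(\mathcal N_j,w'_j)$ form a run of $\eta$. By Lemma 2, $\mathsf{nm}_\Box(i)$ holds at its end. So $\Gamma\not\models\eta(\neg\mathsf{nm}_\Box(i))$.

**Completeness.** All formulas are taken from the language of the system at hand. Suppose that $\Gamma\nvdash\phi_0$.

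*Step 1: a saturated tree.* We consider rooted trees in which each node $x$ carries a set $\ell(x)$ of formulas, and each edge carries a diamond $M_a$ or $\langle\psi\rangle^o$. A *finite part* $F$ consists of a finite subtree containing the root and finite subsets of its labels. Its *description* $\delta(F)$ is the value at the root of
$$\delta(x)=\bigwedge\ell(x)\land\bigwedge_{y\text{ child of }x}D_y\,\delta(y),$$
computed in $F$, where $D_y$ is the diamond on the edge to $y$. A tree is *consistent* if $\Gamma\nvdash\neg\delta(F)$ for every finite part $F$.

The operators $K_a$ and $[\psi]^o$ are normal. So larger parts have provably stronger descriptions, and necessity forms are provably monotone and commute with conjunction.

For a node $x$ of $F$, follow the branch from the root to $x$. The description of $F$ with $\chi$ added at $x$ is provably equivalent to a formula
$$\theta_0\land D_1(\theta_1\land\dots D_k(\theta_k\land\chi)\dots).$$
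Its negation is equivalent to $\eta(\neg\chi)$, for a necessity form $\eta=\eta_{F,x}$ that does not depend on $\chi$ and uses only atoms of $F$. In particular, $\eta(\bot)$ is equivalent to $\neg\delta(F)$.

We start from a single node labelled $\{\neg\phi_0\}$, which is consistent. Each of the following operations preserves consistency.

(i) *Add one of $\chi$, $\neg\chi$ to $\ell(x)$.* If both choices were inconsistent, then $\Gamma$ would derive $\eta(\neg\chi)$ and $\eta(\neg\neg\chi)$ for a common finite part, and hence $\eta(\bot)$.

(ii) *If $D\chi\in\ell(x)$ for a diamond $D$, add a $D$-child of $x$ labelled $\{\chi\}$.* Every new description follows from an old one.

(iii) *For an atom $i$ that occurs neither in $\Gamma$ nor in the tree, add $\mathsf{nm}_\Box(i)$ to $\ell(x)$ for every $\Box$ of the system.* By **T** and monotonicity, $\mathsf{nm}_{E^{n+1}}(i)$ provably implies $\mathsf{nm}_{E^n}(i)$. So an inconsistency would give $\Gamma\vdash\eta(\neg\mathsf{nm}_\Box(i))$ for a single $\Box$ and a finite part of the old tree. Then **Name** would give $\Gamma\vdash\eta(\bot)$.

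(iv) *In $\mathbf G$ only: if $\neg C_A\chi\in\ell(x)$, add $\neg E_A^n\chi$ to $\ell(x)$ for some $n$.* In $\mathbf G$ the tree and its labels are finite at each stage, so we take $F$ to be the whole tree. If every $n$ were inconsistent, **Omega** would give $\Gamma\vdash\eta(C_A\chi)$, which is equivalent to $\neg\delta(F)$.

Each stage mentions finitely many atoms, so (iii) is always possible. We apply the operations fairly to all nodes and formulas, and take the union. It is consistent, as each of its finite parts appears at some stage.

In this tree every label is a maximal consistent set, and the root label contains $\Gamma\cup\{\neg\phi_0\}$. By consistency, if $K_a\chi\in\ell(x)$ then $\chi$ belongs to every $M_a$-child of $x$, and likewise for $[\psi]^o$. Every node $x$ has an atom $i_x$ given by (iii).

*Step 2: the model.* Deleting the announcement edges divides the tree into *layers*. The worlds of $\mathcal M$ are the nodes, and $p$ holds at $x$ iff $p\in\ell(x)$. We put $R_a(x,y)$ iff $x$ and $y$ lie in the same layer and contain the same formulas of the form $K_a\chi$. By **4** and **5**, every $M_a$-edge belongs to $R_a$. So the layers are exactly the connected components of $\mathcal M$. By **T**, if $K_a\chi\in\ell(x)$ and $R_a(x,y)$, then $\chi\in\ell(y)$. We claim that

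$$\text{every } i_x\text{-world } y \text{ in the layer of } x \text{ is a twin of } x.\tag{1}$$

Let $\theta\in\ell(x)$ have the form $K_a\chi$ or $\neg K_a\chi$. Then $K_a\theta\in\ell(x)$, so **Id** gives $\Box(i_x\to\theta)\in\ell(x)$ for every $\Box$ of the system. We follow a path from $x$ to $y$, using **Mix** in $\mathbf G$ and a large enough $n$ in $\mathbf G_0$. This gives $\theta\in\ell(y)$ and proves (1).

*Step 3: the truth lemma.* Call $\chi$ *correct* if, for all nodes $x$, we have $\chi\in\ell(x)$ iff $(\mathcal M,x)\models\chi$. Atoms and $\bot$ are correct. Correct formulas are closed under the connectives, under $K_a$ by (ii), and in $\mathbf G$ under $C_A$ by **Mix** and (iv). It remains to show that $[\psi]^o\phi$ is correct whenever $\psi$ and $\phi$ are.

If $\psi\notin\ell(x)$, then $[\psi]^o\phi$ is true at $x$. It also belongs to $\ell(x)$, since **Neg** gives $[\psi]^o\neg\neg\phi\in\ell(x)$.

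So let $\psi\in\ell(x)$. Then $\langle\psi\rangle^o\top\in\ell(x)$, and $x$ has a $\langle\psi\rangle^o$-child $x'$. By **Neg**, for every $\chi$,
$$\chi\in\ell(x')\quad\text{iff}\quad[\psi]^o\chi\in\ell(x).\tag{2}$$
By **At**, the nodes $x$ and $x'$ satisfy the same atoms.

Let $L$ and $L'$ be the layers of $x$ and $x'$, and let $\mathcal U=\mathcal M^o_{(x,\psi)}$. For $\theta$ of the form $K_a\beta$ or $\neg K_a\beta$ we claim:

$$\text{if }\alpha\to\theta\text{ holds throughout }L\text{ in }\mathcal U,\text{ then it holds throughout }L'\text{ in }\mathcal M.\tag{3}$$

Take $\theta=K_a\beta$. By (1) and Lemma 3, the formula $\Box(\alpha\to K_a^{i_x,o,\psi}\beta)$ is true at $x$ in $\mathcal M$. It is built from $\psi$ and atoms without further announcements, so it is correct and belongs to $\ell(x)$. By **Know** and (2), $\Box(\alpha\to K_a\beta)\in\ell(x')$. This formula is also correct, and so it is true at $x'$. This holds for every $\Box$ of the system, and their ranges exhaust $L'$. For $\theta=\neg K_a\beta$ we use **Ign** in the same way. This proves (3).

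Let $P$ be the finite set of atoms in $\psi$ and $\phi$. For a node $y$, let $\alpha_y$ be the conjunction of $i_y$ and the $P$-literals true at $y$. By (1), the $\alpha_y$-worlds in the layer of $y$ are twins of $y$ in $\mathcal M$. By Lemma 1 they agree with $y$ on $\psi$. So for $y\in L$ they are twins of $y$ in $\mathcal U$ as well.

For $y\in L$ and $y'\in L'$ define
$$Z(y,y')\quad\text{iff}\quad\text{some world of }L'\text{ satisfies }\alpha_y\land\alpha_{y'}.$$
Such a witness is a twin of $y'$. Clearly $Z(x,x')$ holds, and $Z$ satisfies **Atoms**. Moreover, if $Z(y,y')$, then for all $a$ and $\beta$,
$$(\mathcal U,y)\models M_a\beta\quad\text{iff}\quad(\mathcal M,y')\models M_a\beta.\tag{4}$$
Indeed, in $\mathcal U$ all $\alpha_y$-worlds of $L$ agree with $y$ on $M_a\beta$. By (3), the witness gives $M_a\beta$ the same value in $\mathcal M$, and so does its twin $y'$.

We check that $Z$ is a $P$-bisimulation between $\mathcal U$ and $\mathcal M$. Unprimed nodes are evaluated in $\mathcal U$ and primed nodes in $\mathcal M$. Let $Z(y,y')$.

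- **Closure** of the domain. If $z$ is an $a$-neighbour of $y$, then $y$ satisfies $M_a\alpha_z$. By (4), some neighbour $z'$ of $y'$ satisfies $\alpha_z$, and then $Z(z,z')$.
- **Closure** of the image. If $z'$ is an $a$-neighbour of $y'$, then by (4) some $a$-neighbour $z$ of $y$ satisfies $\alpha_{z'}$. So $y$ satisfies $M_a(\alpha_z\land\alpha_{z'})$. By (4) so does $y'$, and hence $Z(z,z')$.
- **Reach**, from left to right. Let $Z(z,z')$, with $y$ and $z$ related by $a$. As $z'$ satisfies $M_a\alpha_{z'}$, so does $z$ by (4), hence $y$, and hence $y'$ by (4). The $\alpha_{z'}$-worlds of $L'$ are twins of $z'$, so $y'$ and $z'$ are related by $a$.
- **Reach**, from right to left. Let $Z(z,z')$, with $y'$ and $z'$ related by $a$. The witness for $Z(z,z')$ shows that $y'$ satisfies $M_a\alpha_z$, and by (4) so does $y$. The $\alpha_z$-worlds of $L$ are twins of $z$ in $\mathcal U$, so $y$ and $z$ are related by $a$.

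By Lemma 1, the correctness of $\phi$, and (2),
$$(\mathcal U,x)\models\phi\ \text{ iff }\ (\mathcal M,x')\models\phi\ \text{ iff }\ \phi\in\ell(x')\ \text{ iff }\ [\psi]^o\phi\in\ell(x).$$
Thus all formulas are correct, and the root satisfies $\Gamma\cup\{\neg\phi_0\}$. ∎

### Proof (Corollary 6)

A simultaneous announcement removes the union of the pairs removed by its components. So the proofs of Lemma 1 and of the soundness of **Name** are unchanged.

For Lemma 3(a), let $J^*$ be the set of components whose coalition contains $a$ and whose scope contains $v$. The new class of $v$ consists of the worlds in $R_a(v)$ that agree with $v$ on $\psi_j$ for all $j\in J^*$. The disjunct with $J=J^*$ and the signs true at $v$ says that $\beta$ holds throughout this class. Any true disjunct has $J\subseteq J^*$ and implies the same.

The proof of Theorem 4 now applies, with the precondition in place of $\psi$ in **At** and **Neg**, and with $P$ containing the atoms of $\phi$ and of all $\psi_j$. ∎

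### Proof (Theorem 7)

By Theorem 4, a formula is valid iff it belongs to every set that contains the axioms of $\mathbf G$ and is closed under its rules. This is a $\Pi^1_1$ condition.

For hardness we use Harel's theorem [12]: it is $\Sigma^1_1$-complete to decide whether a finite set of tiles can tile $\mathbb N\times\mathbb N$ with a given tile occurring infinitely often in the first column. Take a binary relation symbol for each tile, and define the order from the successor relation $S$ by
$$x<y\leftrightarrow\exists z\,(S(z,y)\land(x=z\lor x<z)).$$
It follows that it is $\Sigma^1_1$-hard to decide whether a first-order sentence $\sigma$, with equality and binary relation symbols, has a *standard* model. By this we mean a model on $\mathbb N$ in which $S$ is the successor relation. We reduce this problem to satisfiability, using a class that plays the role of a spy point [8].

Fix distinct $a,b\in A$, and put $B=A\setminus\{a\}$. In *Case 1*, $O$ is $C_A$ and we put $h=b$. In *Case 2*, $O$ is $[\cdot]^+_A$ and we choose an agent $h\notin A$.

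Let $\sigma'$ be the conjunction of $\sigma$, of "$S$ is a total injective function with exactly one non-value", and of
$$\forall x_1\exists x_2\exists x_3\big(S(x_1,x_2)\land(S(x_3,x_1)\lor x_3=x_1)\land Nb(x_1,x_2,x_3)\big),\tag{5}$$
where $Nb$ is a new symbol. We assume that each of the variables $x_1,\dots,x_k$ of $\sigma'$ is quantified once.

We use atoms $r_1,\dots,r_k,e,z$, and atoms $s_Q,t_Q$ for each binary symbol $Q$. Put
$$\rho=\bigwedge_j\neg r_j,\qquad \epsilon=e\land\rho,\qquad m_j=K_a\neg r_j,$$
$$\gamma=K_h\Big(\rho\land K_aE_B\bigwedge_jM_a\big(r_j\land\bigwedge_{l\ne j}\neg r_l\big)\Big).$$
The translation $*$ commutes with the connectives, and

$$\begin{aligned}
(x_j=x_l)^*&=M_h(m_j\land m_l)\\
Q(x_j,x_l)^*&=M_h\big(m_j\land M_a(\rho\land s_Q\land M_b(\rho\land t_Q\land m_l))\big)\\
Nb(x_1,x_2,x_3)^*&=K_h\big(m_1\to K_a(\epsilon\to E_B(\epsilon\to m_1\lor m_2\lor m_3))\big)\\
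(\forall x_j\chi)^*&=K_h[\neg r_j]_a\chi^* .
\end{aligned}$$

*The structure defined by a model.* Let $(\mathcal M,w)\models\gamma$ and $H=R_h(w)$. Call two $a$-classes *adjacent* if they contain $\epsilon$-worlds related by an agent in $B$. The structure $\mathfrak A$ has as elements the $a$-classes that meet $H$. In it:

- $Q(X,Y)$ holds iff a $(\rho\land s_Q)$-world of $X$ is $b$-related to a $(\rho\land t_Q)$-world of $Y$;
- $Nb(X,Y,Y')$ holds iff every $a$-class adjacent to $X$ is one of $X,Y,Y'$.

A model $\mathcal M'$ *represents* a partial assignment $g$ if it differs from $\mathcal M$ only in $R_a$, and for every $\rho$-world $u$,
$$R'_a(u)=\{v\in R_a(u)\mid v\notin V(r_j)\text{ whenever }g(x_j)=R_a(u)\}.$$
The model $\mathcal M$ represents the empty assignment. If $x_j$ is unassigned, announcing $\neg r_j$ to $a$ at $v\in H$ leads from a model representing $g$ to one representing $g[x_j\mapsto R_a(v)]$.

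Let $u$ be a $\rho$-world reached from $H$ by an $a$-step and then a $B$-step. By $\gamma$, formula $m_j$ holds at $u$ in $\mathcal M'$ iff $g(x_j)=R_a(u)$. Induction on the subformulas $\chi$ of $\sigma'$ now gives, for $v\in H$,
$$(\mathcal M',v)\models\chi^*\quad\text{iff}\quad\mathfrak A\models\chi[g],$$
where $g$ assigns exactly the variables in whose scope $\chi$ lies.

*Forcing connectedness.* In Cases 1 and 2 respectively, let $\kappa$ be
$$K_hM_a\big(\epsilon\land[\epsilon]^+_{Ag}\neg C_A\neg z\big)\ \land\ M_h[\neg r_1]_aK_h\big(M_a(\rho\land z)\to m_1\big),$$
$$K_h\big(\epsilon\land z\land M_a(\epsilon\land\neg z)\big)\ \land\ [\epsilon]^+_A[z]^+_AK_hK_az .$$
We claim that $\gamma\land\sigma'^*\land\kappa$ is satisfiable iff $\sigma$ has a standard model.

Suppose that it holds at $(\mathcal M,w)$. Then $\mathfrak A\models\sigma'$. By (5), a class adjacent to an element $X$ is either $X$ or an $S$-neighbour of $X$ in $\mathfrak A$. So an $A$-path of $\epsilon$-worlds that starts in an element stays within one connected component of $S$.

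In Case 1, the first conjunct of $\kappa$ gives such a path from each element to a $(\rho\land z)$-world. By the second conjunct, at most one element contains such a world. Hence $S$ is connected.

In Case 2, both announcements are executable at $w$, and neither changes $R_h$. After the first, every $v\in H$ still satisfies $M_a\neg z$. After the second it satisfies $K_az$. So $v$ is in the scope of the second announcement, which consists of the worlds joined to $w$ by an $A$-path of $\epsilon$-worlds. Again $S$ is connected.

A connected total injective function with exactly one non-value is isomorphic to the successor on $\mathbb N$. So $\sigma$ has a standard model.

Conversely, take a standard model of $\sigma$. For each $n$ form an $a$-class $X_n$ containing a world $v_n$ and, for each $j$, a world that satisfies only $r_j$. For each pair $(n,n')\in Q$, add an $s_Q$-world to $X_n$ and a $t_Q$-world to $X_{n'}$, and let these two form a $b$-class. The worlds $v_n$ form one $h$-class, and all remaining classes are singletons.

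Let $e$ hold at the worlds added for $S$. In Case 1, let $z$ hold at the $s_S$-world of $X_0$. In Case 2, let both $e$ and $z$ hold at every $v_n$. Atoms are false elsewhere.

Then $\gamma$ holds at $v_0$, and $\mathfrak A$ expands the given model. The class $X_n$ is adjacent exactly to itself and its $S$-neighbours, so (5) holds. All $\epsilon$-worlds are joined by $A$-paths of $\epsilon$-worlds, so $\kappa$ holds as well. ∎

### Proof (Theorem 9)

Fix a depth $d$, put $N=d+3$, and take distinct agents $a,b$. Let $\mathcal Z$ be the model on $\mathbb Z$ with $a$-classes $\{2t,2t+1\}$ and $b$-classes $\{2t+1,2t+2\}$, which we call *links*. Other agents have singleton classes. The atom $p$ holds at the even numbers, and all other atoms are false. We regard finite intervals as submodels of $\mathcal Z$.

For $k\in\{0,1\}$ we define a nonstandard satisfaction relation $\models_k$. It has the usual clauses, except for an announcement executed at a world $w$ of $\mathcal Z$ itself:

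- if it removes neither link at $w$, evaluation continues in $\mathcal Z$;
- if it removes both, evaluation continues in $\{w\}$;
- if it removes just one, evaluation continues in an interval that starts at $w$ and extends away from that link. The interval has $2N$ worlds for an $a$-link, and $2N+2k$ worlds for a $b$-link.

For $\mathcal L_{loc}$, the relation $\models_0$ mirrors ordinary truth in the cycle $\mathbb Z/2N$. Let $\Lambda$ be the set of valid formulas that hold throughout $\mathcal Z$ under $\models_1$. Since $\models_1$ is compositional and is ordinary truth on intervals, $\Lambda$ is closed under the standard rules and under **Omega**.

*A validity outside $\Lambda$.* Put $\pi_1=M_bK_a\neg p$ and $\pi_{n+1}=M_b(\neg p\land M_a(p\land\pi_n))$, and let
$$\xi\ =\ \big(p\land E^{2N}M_ap\land[p]_a\pi_N\big)\to[p]_b\neg E^{2N}M_bp .$$
Suppose that the antecedent holds at $w$ in some model. Then there is a path $w=v_0,\dots,v_{2N-1}$ of alternating $b$- and $a$-steps, with $p$ true exactly at the even positions. The announcement changes the $a$-class of $v_{2N-1}$, so $v_{2N-1}\in R_a(w)$.

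Let $j$ be the largest index with $v_j\in R_b(w)$. It is odd, because each even position is followed by a $b$-step. The path $w,v_{2N-1},\dots,v_j$ survives $[p]_b$, and after that announcement $M_bp$ fails at $v_j$. So $\xi$ is valid.

Under $\models_1$ the antecedent of $\xi$ holds at $0$. But $[p]_b$ leads to the interval $[0,2N+1]$, in which $M_bp$ fails only at distance $2N+1$ from $0$. So $\xi\notin\Lambda$.

*Part 1.* It suffices to show that $\Lambda$ contains every instance $\tau(\bar\theta)$ of a valid schema $\tau$ of depth at most $d$. As in [13], we substitute formulas that take prescribed values in different updated models. Suppose that $\tau(\bar\theta)$ fails at $(\mathcal Z,w_0)$ under $\models_1$. By periodicity we may take $w_0\in\{0,1\}$.

A *configuration* is a pair $(J,w)$, where $J$ is $\mathcal Z$ or a finite interval and $w\in J$. A *step* moves to a neighbour or removes links at the current world. Let $F_m$ be the set of configurations reached from $(\mathcal Z,w_0)$ in at most $m$ steps under $\models_0$. In $F_d$ we have $|w|\le d+1$, and each endpoint of an interval has absolute value at most $d+1$ or at least $d+4$. In the second case we call the endpoint *far*.

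If $J$ has a far endpoint whose missing link is a $b$-link, let $f(J,w)$ extend $J$ by two worlds at that endpoint. Otherwise let $f(J,w)=(J,w)$. Then $f$ turns each of these steps under $\models_0$ into the corresponding step under $\models_1$.

Let $\mathcal C$ be the cycle $\mathbb Z/2N$, with a fresh atom for each world. Reduction modulo $2N$ sends the configurations in $F_d$ to pairwise distinct pointed models, each based on $\mathcal C$ or on an arc of it. There are finitely many, and every world has its own atom. So each is distinguished from the others by an epistemic formula $\chi_{J,w}$. For each $\theta_l$ in $\bar\theta$ put
$$\theta'_l=\bigvee\{\chi_{J,w}\mid(J,w)\in F_d\text{ and }f(J,w)\models_1\theta_l\}.$$

Let $(J,w)\in F_m$, and let $\tau'$ be a subschema of $\tau$ of depth at most $d-m$. By induction on $\tau'$, the formula $\tau'(\bar\theta')$ holds in the reduction of $(J,w)$ iff $f(J,w)\models_1\tau'(\bar\theta)$. For variables this is the definition of $\theta'_l$. Atoms, connectives and $K_a$ are immediate. For an announcement, the two announced formulas agree at $w$ and its neighbours, so the same links are removed. By Lemma 1 only the component of $w$ matters afterwards, and the induction hypothesis applies.

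Hence $\tau(\bar\theta')$ fails in $\mathcal C$, which contradicts the validity of $\tau$.

*Part 2.* The basic axioms belong to $\Lambda$. Under $\models_1$, no formula $\mathsf{nm}_\Box(i)$ holds anywhere in $\mathcal Z$. The only candidate is $i=p$ at an even world $w$, and after $[p]_a$ the world $w-1$ refutes $Kw_ap$. So **Id**, **Know** and **Ign** belong to $\Lambda$ too. Therefore every formula derivable without **Name** belongs to $\Lambda$, and the valid formula $\xi$ is not derivable. ∎
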